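# Expansion, Growth and Feedback in Social Learning with Endogenous Timing

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents on a network choose when to take an irreversible action, and learn about its payoff from private signals and from their neighbors' past actions. Patient agents are known to learn in symmetric equilibria on directed regular trees, and never on the line. We show that on acyclic Cayley networks in which each agent observes at least two others, a spectral gap makes the probability of an eventual mistake $O(1-\delta)$ in every symmetric equilibrium, where $\delta$ is the discount factor. This covers all such networks that are nonamenable. In contrast, on layered Cayley networks of polynomial growth, including the directed lattices of dimension two or more, there are binary signals for which every symmetric equilibrium fails to learn. On undirected networks large-scale geometry cannot guarantee learning: replacing each vertex of any infinite connected transitive graph by three agents yields a network that, for such signals, has symmetric Bayes-Nash equilibria in which arbitrarily patient agents fail to learn.

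## 1 Introduction

Many decisions that cannot be undone can be postponed. A farmer can put off buying an irrigation system for a season, and use the season to see what the farms around her do. When everyone reasons in this way, what society learns depends on who is willing to move first, and on how news of these moves travels.

Hann-Caruthers, Pan and Tamuz (2024), henceforth HPT, model this situation. Each agent has a private signal about whether adoption is beneficial, observes her neighbors, and chooses when, if ever, to adopt. HPT ask whether patient agents eventually choose correctly. On the line they do not, and in symmetric equilibria on directed regular trees they do. HPT attribute the difference to the number of channels along which information reaches an agent. Both proofs rely on the network being a tree. They leave general networks open, and ask in particular whether learning extends to networks that are geometrically similar to regular trees.

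We study networks that are not trees. We begin with *acyclic* networks, in which different neighbors can pass on the same information, but no agent influences those she observes.

Our first result is that learning follows from *expansion*: every group of agents who can be influenced by a single person should have a large boundary. We prove this for symmetric equilibria of acyclic Cayley networks in which agents observe at least two others, and for every signal distribution. The probability of a mistake is at most a constant times the discount rate, divided by a spectral gap. A companion result bounds the average probability of a mistake in all equilibria of finite, nearly regular, acyclic networks, with no symmetry assumption.

Our second result is that having many channels is not enough. On the directed $d$-dimensional lattice there are as many observation paths of each length as on the directed $d$-regular tree. Nevertheless, for a family of binary signals in which good news is much stronger than bad news, the probability of a mistake is bounded away from zero in every symmetric equilibrium, however patient the agents are. The same holds on every layered Cayley network of polynomial growth. Here information is not blocked, as it is on the line. Instead, two good signals set off a wave of imitation that reaches too many people.

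Our third result concerns undirected networks, where an agent's own behavior feeds back into what she sees. Take any infinite connected transitive graph, for example a regular tree, and put a household of three agents at each vertex. This does not change the large-scale geometry. Yet for the same family of signals, and along a sequence of discount factors tending to one, there are symmetric Bayes-Nash equilibria without learning. Thus the tree theorem of HPT does not extend to all undirected networks that resemble trees.

### 1.1 Related literature

The model and the questions are those of HPT. Strategic delay when all actions are public is studied by Chamley and Gale (1994) and Chamley (2004). As in those papers, the indifference of optimistic agents between acting and waiting is central to our analysis. The waves in our negative results are information cascades in the sense of Bikhchandani, Hirshleifer and Welch (1992).

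Comparing an agent's payoff to the payoff from imitation is a standard technique (Banerjee and Fudenberg, 2004; Acemoglu, Dahleh, Lobel and Ozdaglar, 2011), and Mossel, Sly and Tamuz (2015) deduce learning from agreement. HPT use deviations in which the private signal arbitrates between two conditionally independent neighbors. Our Lemma 1 develops this idea so that independence is not needed.

With exogenous timing, Arieli and Mueller-Frank (2019) study lattices, and Arieli, Sandomirskiy and Smorodinsky (2020) obtain learning on expanders of large degree and girth. Board and Meyer-ter-Vehn (2021) find that clustering and reciprocal links are harmful in a model of adoption with exogenous arrivals.

Hutchcroft, Rospuskova and Tamuz (2026) show that amenability governs whether agents can coordinate using local communication. We borrow their use of the Shapley influences of Owen (2014); our Lemma 2 is an $\ell^2$ form of their Lipschitz property. The underlying fact, that functions of i.i.d. labels inherit the spectral gap of a graph, is well known (see, e.g., Lyons and Nazarov, 2011).

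## 2 Model

There is a finite or countable set of agents, and agent $i$ observes a finite set $N_i$ of neighbors. The state $\theta\in\{H,L\}$ is uniformly distributed, and $\mathbb P_\theta,\mathbb E_\theta$ denote conditioning on it. Agents receive conditionally i.i.d. private signals. The induced beliefs $\pi_i$ are bounded away from $0$ and $1$, and are not identically $1/2$. The total variation distance between the two signal distributions is
$$\kappa=\mathbb P_H[\pi_i>1/2]-\mathbb P_L[\pi_i>1/2]\in(0,1).$$
The *type* $\xi_i$ consists of the signal and an independent private randomization device.

In each period $t=0,1,2,\dots$, an agent who has not yet adopted decides whether to do so, based on her type and on her neighbors' actions before $t$. We say that $i$ adopts in period $\tau_i$, with $\tau_i=\infty$ if she never does. Write
$$x_i=\delta^{\tau_i},\qquad \varepsilon=1-\delta,$$
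where $\delta\in(0,1)$ is the discount factor. Her utility is $x_i$ in state $H$ and $-x_i$ in state $L$. As in HPT, equilibrium means Bayes-Nash equilibrium, and the probability of being *eventually correct* is
$$p_i=\tfrac12\mathbb P_H[\tau_i<\infty]+\tfrac12\mathbb P_L[\tau_i=\infty].$$

Fix the strategies of the agents other than $i$. The *passive run* of $i$ is the play that results if she never adopts. It is conditionally independent of $\xi_i$, and coincides with actual play until she adopts. A *plan* is a variable $y=\delta^\tau$, where $\tau$ is a stopping rule based on $\xi_i$ and on what she sees in this run. A plan is *blind* if it does not depend on $\xi_i$. In equilibrium $x_i$ maximizes
$$U(y)=\mathbb E_H[y]-\mathbb E_L[y]$$
over all plans. We write $u_i=U(x_i)$. Since she can follow her signal in period $0$, we have $\kappa\le u_i\le1$.

### 2.1 Networks

The *cone* of an agent consists of herself and everyone she can reach by a path of observations. Her *audience* consists of those whose cone contains her, and her *$r$-audience* of those who reach her in at most $r$ steps. A network is *acyclic* if it has no directed cycles.

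In a *Cayley network* the agents are the elements of a group $\Gamma$ generated by a set $S$ of size $d$, and $g$ observes $gj$ for each $j\in S$. Thus the neighbors of the identity $e$ are the elements of $S$. Let $B_n=\{e\}\cup S\cup\dots\cup S^n$ and $B=\bigcup_nB_n$, so that the cone of $g$ is $gB$. An equilibrium is *symmetric* if all agents use the same strategy. In that case we write $p$ and $u$ for $p_i$ and $u_i$.

A Cayley network is *layered* if some homomorphism $\Gamma\to\mathbb Z$ maps every $j\in S$ to $1$. Each agent then observes only the next layer, and so the network is acyclic. The following are all layered.

- For the free group with its usual generators, every cone is the directed $d$-regular tree.
- For $\mathbb Z^d$ with its standard basis we obtain the *directed lattice*.
- The *stack* over an undirected Cayley graph has agents $(v,n)$, $n\in\mathbb Z$, where $(v,n)$ observes $(w,n+1)$ if $w$ is equal or adjacent to $v$.
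- For the affine maps $z\mapsto 2z+c$, $c\in\{0,1,2\}$, every cone is a hyperbolic lattice, in which $(n,z)$ observes the three agents $(n+1,2z+c)$.

We measure expansion by the spectral gap
$$\lambda(r)=\min_\phi\frac{\sum_{g\in\Gamma}\sum_{j\in S}(\phi(g)-\phi(gj))^2}{\sum_{g\in\Gamma}\phi(g)^2},$$
where $\phi$ ranges over the nonzero functions supported on the $r$-audience of $e$. The network is *expanding* if $\inf_r\lambda(r)>0$.

## 3 Results

### 3.1 Preliminary observations

We first note that statements about all symmetric equilibria are not vacuous.

**Proposition 1.** *If signals take finitely many values, then every Cayley network has a symmetric equilibrium, for every $\delta$.*

Next, expansion has a simple description. Recall that $\Gamma$ is amenable if its Cayley graph has finite sets with arbitrarily small ratio of boundary to size.

**Proposition 2.** *A Cayley network is expanding if and only if $\Gamma$ is nonamenable or some two agents have disjoint cones.*

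The directed regular tree, the hyperbolic lattice, and the stack over any nonamenable Cayley graph are therefore expanding. The directed lattice is not.

Finally, patient neighbors nearly agree. This observation drives both our positive and our negative result on acyclic Cayley networks.

**Proposition 3.** *In every symmetric equilibrium on an acyclic Cayley network with $d\ge2$, for each $j\in S$ and each state $\theta$,*
$$\mathbb E_\theta|x_e-x_j|\le C_0\,\varepsilon,\qquad\text{where } C_0=\frac{48}{\kappa^2(1-\kappa)}.$$

### 3.2 The probability of being eventually correct

The relevant scale is the distance that information can travel before most of its value is discounted away:
$$r(\delta)=\left\lceil\frac{\log(2/\kappa)}{1-\delta}\right\rceil .$$

**Theorem 1.** *Let $G$ be an acyclic Cayley network with $d\ge2$. For every signal distribution, every $\delta$ and every symmetric equilibrium,*
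$$1-p\le\frac{16\,d\,C_0}{\kappa^2}\cdot\frac{1-\delta}{\lambda(r(\delta))}.$$
*In particular, if $G$ is expanding then $1-p=O(1-\delta)$.*

This contains Theorem 3 of HPT, and supplies a rate for it. It also shows that patient agents learn whenever $r\lambda(r)\to\infty$.

The group structure and the symmetry of the equilibrium can be dropped if we average over agents. Consider a finite network in which everyone observes at most $d$ agents and is observed by at most $d$. Call an agent *interior* if both numbers equal $d$. Call the network an *$(r,\lambda)$-expander*, for $\lambda>0$, if every function $\phi$ supported on the $r$-audience of a single agent satisfies
$$\sum_i\sum_{j,k\in N_i}(\phi(j)-\phi(k))^2\ge\lambda\sum_{i\text{ interior}}\phi(i)^2 .$$

**Theorem 2.** *Let $G$ be an acyclic $(r(\delta),\lambda)$-expander with $n$ agents, of whom at most $\eta n$ are not interior. Then in every equilibrium*
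$$\frac1n\sum_i(1-p_i)\le\eta+\frac{48d^2}{\kappa^3}\cdot\frac{1-\delta+\eta}{\lambda}.$$

For example, take $m$ layers of equal size at least $2d^{r(\delta)}$, and join consecutive layers by $d$-regular bipartite graphs whose second singular value is at most $(1-\gamma)d$. An $r(\delta)$-audience fills at most half of any layer, so the theorem applies with $\lambda=\gamma d^2$ and $\eta=2/m$.

Our negative results use the following signals. For $\beta\ge2$, a *$\beta$-signal* is either good or bad, with
$$\mathbb P_H[\text{good}]=\frac12,\qquad\mathbb P_L[\text{good}]=\frac1{2\beta}.$$
A good signal has likelihood ratio $\beta$, and a bad one has likelihood ratio in $[1/2,2/3]$.

**Theorem 3.** *Let $G$ be a layered Cayley network with $d\ge2$, on a group of polynomial growth. For every sufficiently large $\beta$ there is a $\bar p<1$ such that, with $\beta$-signals, $p\le\bar p$ for every $\delta$ and in every symmetric equilibrium.*

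Theorems 1 and 3 give a dichotomy for layered Cayley networks with $d\ge2$ whose group is either nonamenable or of polynomial growth. Patient agents learn in all symmetric equilibria and for all signals if and only if the group is nonamenable.

We turn to undirected networks. Given an undirected graph $X$, let $X^{(3)}$ be the network with three agents at each vertex of $X$, in which two agents observe each other if their vertices are equal or adjacent. Distances in $X^{(3)}$ and in $X$ differ by at most one. Here we call an equilibrium symmetric if it is invariant under all automorphisms of the network.

**Theorem 4.** *Let $X$ be an infinite, connected, vertex-transitive graph of finite degree. For every sufficiently large $\beta$ there are $\bar p<1$ and discount factors $\delta_n\to1$ such that, with $\beta$-signals, $X^{(3)}$ has for each $\delta_n$ a symmetric equilibrium with $p\le\bar p$.*

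Two-way links cannot have this effect if the one-way links expand on their own. In a Cayley network, call $j\in S$ *one-way* if $e$ is not in the cone of $j$.

**Proposition 4.** *Fix a signal distribution and a Cayley network, possibly with cycles. Suppose that the elements $j^{-1}k$, with $j$ and $k$ one-way, generate a nonamenable group. Then $1-p=O(1-\delta)$, uniformly over symmetric equilibria.*

## 4 Equilibria on expanding networks

The proof of Theorem 1 starts from a fact about a single decision maker: two nearly optimal plans that ignore her signal must nearly coincide.

**Lemma 1.** *In any equilibrium on any network, if $y$ and $z$ are blind plans of agent $i$, then in each state*
$$\kappa\,\mathbb E_\theta|y-z|\le\big(u_i-U(y)\big)+\big(u_i-U(z)\big).$$

The reason is that she can follow the earlier of the two plans when her signal is favorable, and the later one otherwise. This gains an amount proportional to their disagreement, however they are correlated.

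On an acyclic network, imitating a neighbor is a blind plan, and in a symmetric equilibrium it loses only one period. Hence the agents whom she observes nearly agree with each other, and a second application of the lemma shows that she nearly agrees with them.

Now fix the state, and suppose that one person's type has a noticeable effect on adoption times. By agreement, it must have about the same effect on adjacent agents. But it has no effect outside that person's audience, and on an expanding network these two facts are incompatible. So discounted adoption times are almost deterministic given the state. They must differ between the states, since agents obtain positive utility, and it follows that agents are almost always eventually correct.

## 5 Equilibria on lattices

Call the agents who adopt in period $0$ *seeds*. An agent with a good $\beta$-signal has odds $\beta$, and is almost indifferent between adopting and waiting. An agent with a bad signal who sees one seed has odds of at most $2\beta/3$, and so she waits. An agent with a good signal who sees a seed has odds of about $\beta^2$, and so she adopts.

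This second adoption overshoots. It is such good news that everyone who sees it follows at once, whatever her signal, and so do all those who see them. A wave spreads at full speed and collects no further information.

An agent at the edge of a wave could wait for a second, independent one. On a tree, waves grow so fast that the second would often arrive soon. Under polynomial growth, the time until the next wave is comparable to the whole time scale of the game, and waiting for it is too costly. Seeds must be frequent enough for waves to reach a constant fraction of the agents in state $H$, as otherwise nobody would wait. Waves are only about $\beta^2$ times rarer in state $L$, and so there too they reach a constant fraction.

The difficulty is that incentives early in the game depend on later behavior, which we cannot describe. Proposition 3 overcomes this, by limiting the speed of adoption in every symmetric equilibrium with a small probability of mistakes.

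## 6 Equilibria on undirected networks

On an undirected network, imitation no longer secures a neighbor's payoff, because the neighbor reacts to the imitator's delay.

On $X^{(3)}$ we construct waves like those of the previous section, and let them run until a period $T$. An agent who lets a wave pass gains nothing. Another member of her household adopts, all her remaining neighbors follow, and she has nobody left to learn from. After period $T$ play is given by a fixed point argument.

The construction uses one threat. Neighbors who see only part of a household follow a wave in period $T$ adopt in the next period. This never occurs on the equilibrium path, and we do not claim that the threat is sequentially rational.

## 7 Conclusion

On acyclic Cayley networks with $d\ge2$, patient neighbors agree in every symmetric equilibrium. Under expansion, they can only agree on the truth. On layered networks of polynomial growth, they may agree on the content of two signals. With feedback, large-scale geometry does not guarantee learning at all.

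Several questions remain. Our results do not decide the case of networks of superpolynomial growth for which $r\lambda(r)$ does not tend to infinity. Theorem 3 concerns a particular family of signals, and we do not know for which other signals it holds. Finally, Theorem 4 says nothing about the undirected regular tree itself, and we do not know whether it holds for sequential equilibria.

## Appendix A. Preliminary observations

*Proof of Lemma 1.* Both $y\vee z$ and $y\wedge z$ are plans. Their values are at most $u_i$ and sum to $U(y)+U(z)$, so each is at least $U(y)+U(z)-u_i$. Let $w$ be the plan that equals $y\vee z$ if $\pi_i>1/2$, and $y\wedge z$ otherwise. With $a_\theta=\mathbb P_\theta[\pi_i>1/2]$, conditional independence gives
$$U(w)=U(y\wedge z)+a_H\mathbb E_H|y-z|-a_L\mathbb E_L|y-z|.$$
Also $U(y\vee z)-U(y\wedge z)=\mathbb E_H|y-z|-\mathbb E_L|y-z|$. Hence, if $\theta'$ is the state other than $\theta$,
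$$U(w)=(1-a_{\theta'})\,U(y\wedge z)+a_{\theta'}\,U(y\vee z)+\kappa\,\mathbb E_\theta|y-z|.$$
The claim follows from $U(w)\le u_i$. ∎

*Proof of Proposition 1.* A behavior strategy assigns an adoption probability to each of countably many pairs of a signal and a history. These strategies form a compact convex set in the product topology.

Suppose that the other agents use a strategy $f$. For each pair, let $A$ be its contribution to $U$ if the agent adopts there, and $W$ its contribution if she waits and continues optimally. Forbidding adoption after period $n$ changes $W$ by at most $\delta^n$, and makes it a maximum of finitely many polynomials in $(f,\delta)$. So $A$ and $W$ are continuous in $(f,\delta)$.

Map $f$ to the set of strategies that adopt where $A>W$ and wait where $A<W$. This correspondence has nonempty convex values and a closed graph. By the Kakutani–Fan–Glicksberg theorem it has a fixed point, which is an equilibrium by the one-shot deviation principle. ∎

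*Proof of Proposition 2.* By Kesten (1959), $\Gamma$ is nonamenable if and only if the ratio defining $\lambda$ is bounded away from zero over all finitely supported $\phi$. So nonamenability implies expansion.

Suppose that $g$ and $h$ have disjoint cones. Then so do $vg$ and $vh$ for every $v$, so at most one of them is in the audience of $e$. For $\phi$ supported on that audience, $\sum_v(\phi(vg)-\phi(vh))^2=2\|\phi\|^2$. By the triangle inequality $\lambda(r)\ge2/m^2$, where $m$ is the word length of $g^{-1}h$.

Conversely, if every two cones meet, then by induction any finitely many cones meet. So every finite set has a left translate in the audience of $e$. If $\Gamma$ is also amenable, then $\lambda(r)\to0$. ∎

*Proof of Proposition 3.* For $j\in S$, the variable $x_j$ is a function of the types in $jB$, which does not contain $e$. So $\delta x_j$ is a blind plan of $e$, with value $\delta u$. By Lemma 1, for $j,k\in S$,
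$$\mathbb E_\theta|x_j-x_k|\le\mathbb E_\theta|\delta x_j-\delta x_k|+\varepsilon\le3\varepsilon/\kappa=:\gamma. \tag{1}$$

By acyclicity we can choose distinct $j,k\in S$ with $j\notin kB$. Let $g=j^{-1}k$. Then $x_g$ does not depend on $\xi_e$, and $\mathbb E_\theta|x_e-x_g|\le\gamma$ by (1) and symmetry.

Let $x^\xi$ be the blind plan obtained from $x_e$ by fixing $\xi_e=\xi$. The minimum of the two conditional laws of $\xi_e$ is a measure of mass $1-\kappa$. The integral of $\mathbb E_\theta|x^\xi-x_g|$ against it is at most $\gamma$ in both states. Hence there is a $\xi$ with $\sum_\theta\mathbb E_\theta|x^\xi-x_g|\le2\gamma/(1-\kappa)$, and so
$$\sum_\theta\mathbb E_\theta|x^\xi-x_e|\le\frac{4\gamma}{1-\kappa}=:\zeta .$$
In particular $U(x^\xi)\ge u-\zeta$. For every $j\in S$, Lemma 1 now gives $\mathbb E_\theta|x^\xi-\delta x_j|\le2\zeta/\kappa$. Therefore
$$\mathbb E_\theta|x_e-x_j|\le\zeta+2\zeta/\kappa+\varepsilon\le4\zeta/\kappa=C_0\varepsilon.\qquad∎$$

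## Appendix B. Proofs of Theorems 1 and 2

Fix a state, so that types are independent. A square integrable function $f$ of the types has an orthogonal (Hoeffding) decomposition $f=\sum_Af^A$ over finite sets $A$ of agents. The map $f\mapsto f^A$ is linear, $f^\emptyset$ is the mean, and $f^A=0$ if $f$ does not depend on the type of some member of $A$. Define
$$\psi_f(a)=\Big(\sum_{A\ni a}\frac{\|f^A\|^2}{|A|}\Big)^{1/2}.$$

**Lemma 2.** $\sum_a\psi_f(a)^2=\mathrm{Var}_\theta(f)$, *and* $\sum_a(\psi_f(a)-\psi_{f'}(a))^2\le\mathbb E_\theta[(f-f')^2]$.

*Proof.* The identity follows by exchanging the order of summation. For fixed $a$, the map $f\mapsto\psi_f(a)$ is a seminorm, so $|\psi_f(a)-\psi_{f'}(a)|\le\psi_{f-f'}(a)$. Now apply the identity to $f-f'$. ∎

Let $r=r(\delta)$ and $y_i=\max\{x_i-\kappa/2,0\}$. Since $\delta^r\le\kappa/2$, we have $y_i=0$ when $\tau_i\ge r$. So $y_i$ depends on $\xi_a$ only if $i$ is in the $r$-audience of $a$. Write $\psi_i=\psi_{y_i}$. By Lemma 2,
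$$\sum_a(\psi_j(a)-\psi_k(a))^2\le\mathbb E_\theta|x_j-x_k|. \tag{2}$$

**Lemma 3.** *In any equilibrium on any network,* $1-p_i\le\frac8{\kappa^2}\big(\mathrm{Var}_H(y_i)+\mathrm{Var}_L(y_i)\big)$.

*Proof.* Since $u_i\ge\kappa$, we have $\mathbb E_H[y_i]-\mathbb E_L[y_i]\ge\kappa/2$. Let $c>0$ be the midpoint of these two means. For finite $t$ we have $\mathbb P_L[\tau_i=t]\le\mathbb P_H[\tau_i=t]$, as otherwise the agent would gain by canceling her adoptions in period $t$ (HPT, Lemma 2). Hence
$$\begin{aligned}2(1-p_i)&=\mathbb P_H[\tau_i=\infty]+\mathbb P_L[\tau_i<\infty,\,y_i\le c]+\mathbb P_L[y_i>c]\\&\le\mathbb P_H[y_i\le c]+\mathbb P_L[y_i>c].\end{aligned}$$
Chebyshev's inequality completes the proof. ∎

*Proof of Theorem 1.* By symmetry $\psi_g(a)=\psi_e(g^{-1}a)$. The function $\phi(g)=\psi_g(e)=\psi_e(g^{-1})$ is supported on the $r$-audience of $e$, and $\|\phi\|^2=\mathrm{Var}_\theta(y_e)$. Since $\phi(gj)=\psi_j(g^{-1})$, (2) and Proposition 3 give
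$$\lambda(r)\,\mathrm{Var}_\theta(y_e)\le\sum_{j\in S}\sum_g(\phi(g)-\phi(gj))^2\le\sum_{j\in S}\mathbb E_\theta|x_e-x_j|\le dC_0\varepsilon .$$
The theorem follows from Lemma 3. ∎

*Proof of Theorem 2.* For $j\in N_i$, the plan $\delta x_j$ is blind for $i$, so $u_i\ge\delta u_j$. Counting each agent once for each link in which she takes part gives
$$\sum_i\sum_{j\in N_i}(u_i-\delta u_j)\le d(\varepsilon+\eta)n,$$
since an interior agent contributes $d\varepsilon u_i$ and any other agent at most $d$. By Lemma 1,
$$\sum_i\sum_{j,k\in N_i}\mathbb E_\theta|x_j-x_k|\le\frac{2d}{\kappa}\,d(\varepsilon+\eta)n+d^2\varepsilon n\le\frac{3d^2}{\kappa}(\varepsilon+\eta)n .$$
Apply the expansion hypothesis to the function $i\mapsto\psi_i(a)$, and sum over $a$. By Lemma 2 and (2), the left-hand side above is at least $\lambda\sum_{i\text{ interior}}\mathrm{Var}_\theta(y_i)$. The theorem follows from Lemma 3. ∎

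*Proof of Proposition 4.* Inequality (1) holds for one-way $j$ and $k$, with the same proof. For $\phi$ as in the proof of Theorem 1, (2) gives $\sum_g(\phi(g)-\phi(gj^{-1}k))^2\le3\varepsilon/\kappa$. Apply Kesten's criterion on each left coset of the subgroup generated by the elements $j^{-1}k$. This gives $\mathrm{Var}_\theta(y_e)=O(\varepsilon)$, and Lemma 3 applies. ∎

## Appendix C. Proof of Theorem 3

Let $b_n=|B_n|$. The agents in $S^n$ have *depth* $n$. Since $G$ is layered, every path from $e$ to such an agent has length exactly $n$.

**Lemma 4.** *The sequence $b_n$ is convex, $b_{n+1}\le(d+1)b_n$, and there is a $K$ such that $b_{2n}\le Kb_n$ for all $n$.*

*Proof.* The first two claims follow from $|S^n|\le|S^{n+1}|\le d|S^n|$.

By Gromov (1981) and Bass (1972), balls of radius $n$ in the undirected Cayley graph have size comparable to $n^D$, for some integer $D\ge1$. By Coulhon and Saloff-Coste (1993), this implies that every finite set $F$ has at least $c|F|^{1-1/D}$ boundary edges, for some $c>0$. Since $|Fj\setminus F|=|Fj^{-1}\setminus F|$, the set $B_n$ has at most $2d(b_{n+1}-b_n)$ boundary edges. So $b_{n+1}^{1/D}-b_n^{1/D}$ is bounded away from zero, and $b_n$ is also comparable to $n^D$. ∎

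For $\beta$-signals $\kappa\in[1/4,1/2]$, so Proposition 3 holds with $C_0=1024$, which is the value we use from now on. Set
$$C_1=16C_0Kd^2,\qquad\alpha=\frac1{4C_1},\qquad T=\left\lfloor\frac{\alpha}{\beta\varepsilon}\right\rfloor .$$
Throughout, $\beta$ is large in terms of $d$ and $K$. We write $\beta_H=\beta$ and $\beta_L=1$. We will use that $\varepsilon t/2\le1-\delta^t\le\varepsilon t$ for integers $t\le1/\varepsilon$.

Fix a symmetric equilibrium. Let
$$F_\theta(t)=\mathbb P_\theta[\tau_e\le t],\qquad\bar x_\theta=\mathbb E_\theta[x_e],\qquad q=\mathbb P_L[\tau_e<\infty].$$
Since $1-p\ge q/2$, it suffices to bound $q$ from below.

If $\beta\varepsilon>\alpha$, then $r=r(\delta)$ is bounded. From $u\ge\kappa$ we get $F_H(r)\ge\kappa/2$, and since this event depends on only $b_r$ types, $q\ge\beta^{-b_r}\kappa/2$. We therefore assume that
$$\beta\varepsilon\le\alpha\qquad\text{and}\qquad q\le0.01 .$$

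Seeds have good signals. Let $\rho=F_H(0)$, so that given the state agents are seeds independently, with probability $\rho\beta_\theta/\beta$. Let $\mu_n=\rho b_n$. For almost every type, fixing the type in $x_e$ gives a blind plan that is optimal given that type's signal.

### C.1 Adoption is slow

**Lemma 5.**

1. *A blind plan $y$ that is optimal given a good signal satisfies $\beta\mathbb E_H[1-y]=\mathbb E_L[1-y]$.*
2. $0.98\le\beta(1-\bar x_H)\le\beta(1-\delta\bar x_H)\le1.02$.
3. $F_\theta(t)\le2C_0\beta_\theta\,\varepsilon(t+1)$ *for* $t\le2T$.

*Proof.* Consider the first period in which adoption has positive probability. Those who adopt then have seen nothing and have good signals, so they would rather adopt in period $0$. Hence $\rho>0$, and immediate adoption is optimal given a good signal. That is, every blind plan satisfies
$$\beta\mathbb E_H[1-y]\ge\mathbb E_L[1-y],$$
with equality for optimal ones. This proves (1).

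Taking $y=\delta x_j$ gives $\beta(1-\delta\bar x_H)\ge1-q$, and hence the lower bound in (2). Next, consider the plan that adopts at once given a good signal and imitates $j$ otherwise. Its value is
$$\delta u+\tfrac12(1-\delta\bar x_H)-\tfrac1{2\beta}(1-\delta\bar x_L)\le u .$$
So $\beta(1-\delta\bar x_H)\le1+2\beta\varepsilon$, which gives the upper bound.

For (3), take $g\in S^{t+1}$. The event $\{\tau_e\le t\}$ depends on types of depth at most $t$, and so is conditionally independent of $x_g$. By Proposition 3,
$$F_\theta(t)(\delta^t-\bar x_\theta)\le\mathbb E_\theta|x_e-x_g|\le C_0\varepsilon(t+1).$$
For $t\le2T$ we have $\delta^t-\bar x_\theta\ge1/(2\beta_\theta)$, by (2) and because $\bar x_L\le q$. ∎

A *source* is a non-seed who observes at least two seeds, or who has a good signal and observes a seed.

**Lemma 6.** *Almost surely, an agent who adopts in a period $t\in[1,2T]$ is a source, or has a neighbor who adopted in one of the periods $1,\dots,t-1$.*

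*Proof.* Let $Q$ be the event that no neighbor of $e$ adopts before $t$. By Lemma 5(3), $\mathbb P_\theta[Q]\ge1-6dC_0\alpha\ge0.95$. With a bad signal her odds on $Q$ are therefore below one, and she does not adopt. A blind plan $y$ that adopts in period $t$ on $Q$ satisfies
$$\beta\mathbb E_H[1-y]\ge\beta\varepsilon t/4>(1+2dC_0)\varepsilon t\ge\varepsilon t+dF_L(t-1)\ge\mathbb E_L[1-y].$$
By Lemma 5(1), it is not optimal given a good signal.

It remains to consider an agent with a bad signal who has seen one seed and no other adoption. Let $Q'$ be the event that her other neighbors do not adopt before $t$, and let $k$ be one of them. Since $G$ is layered, their actions are conditionally independent of the seed's type. Her signal and the seed together have likelihood ratio at most $2\beta/3$. So, up to a positive factor, her gain from imitating $k$ rather than adopting now is at least
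$$\mathbb E_L[(\delta^t-\delta x_k)1_{Q'}]-\tfrac23\beta\,\mathbb E_H[(\delta^t-\delta x_k)1_{Q'}]\ge(0.95\,\delta^t-q)-\tfrac23\cdot1.02>0.\qquad∎$$

### C.2 The cascade

Let $\sigma_g=0$ if $g$ is a seed. Otherwise, let $\sigma_g$ be one plus the length of the shortest path of non-seeds from $g$ to a source, or $\infty$ if there is none. By Lemma 6 and induction,
$$\sigma_g\le\tau_g\quad\text{whenever }\tau_g\le2T. \tag{3}$$
Say that the *cascade holds through $m$* if, almost surely, $\tau_g=\sigma_g$ whenever $\sigma_g\le m$. It holds through $0$.

**Lemma 7.** *If the cascade holds through $m\le T$, then $F_L(m)\ge\mu_m/(8\beta^2)$ and*
$$\mu_{m+1}\le16C_0(d+1)\beta\varepsilon(m+1)\le1/2 .$$

*Proof.* By Lemma 5(3), $\mu_0=\rho\le1/4$. So by induction we may assume that $\mu_m\le1/2$.

For $v\in B_m$, consider the event that $v$ is the only seed in $B_m$ and, if $v\neq e$, that the agent preceding $v$ on a fixed path from $e$ has a good signal. These events are disjoint, and each implies $\sigma_e\le m$. An agent with a good signal is a non-seed with probability $1-2\rho\ge1/2$, so each event has probability at least
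$$\frac{\rho\beta_\theta}{\beta}\cdot\frac{\beta_\theta}{4\beta}\cdot(1-\mu_m).$$
Hence $F_L(m)\ge\mu_m/(8\beta^2)$ and $F_H(m)\ge\mu_m/8$. Now use $\mu_{m+1}\le(d+1)\mu_m$ and Lemma 5(3). ∎

**Lemma 8.** *The cascade holds through $T$.*

*Proof.* Suppose it holds through $t-1$, where $1\le t\le T$. By (3), $\min\{\tau_g,t\}=\min\{\sigma_g,t\}$ for all $g$. So in period $t$ agent $e$ knows whether $\sigma_e=t$. We show that if so, she strictly prefers to adopt.

Let $Z$ be the set of seeds in $B_t\setminus\{e\}$, and let $O$ be the set of non-seeds in $B_t\setminus\{e\}$ who observe a member of $Z$. Let $\omega$ consist of $Z$ and the signals of the members of $O$. Then $\omega$ determines the sources in $B_{t-1}\setminus\{e\}$, and hence the history that $e$ sees in period $t$. Fix a signal of $e$ and a value of $\omega$ for which $\sigma_e=t$. Let $n=|Z|\ge1$, so that $|O|\le dn$. It suffices to show that adopting beats every continuation plan conditionally on these data.

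*Step 1: her odds are high.* Each seed contributes a factor $\beta$ to the odds. Her own signal and each member of $O$ contribute $\beta$ if the signal is good, and at least $1/2$ if it is bad. Each remaining agent in $B_t$ contributes at least $1-\rho$, and $(1-\rho)^{b_t}\ge1/2$ by Lemma 7. There is a source in $B_{t-1}$, so at least two of the factors equal $\beta$. Her odds are therefore at least
$$\tfrac14\,\beta^{\max\{n,2\}}\,2^{-dn}. \tag{4}$$

*Step 2: further news is slow.* Call a neighbor $k$ *silent* if $\sigma_k\ge t$. Let $E_m$ be the event that some silent neighbor adopts in one of the periods $t,\dots,t+m-1$. We claim that
$$\mathbb P_\theta[E_m\mid\omega]\le C_1n\beta_\theta\,\varepsilon m\qquad\text{for }0\le m\le T. \tag{5}$$

Suppose first that $m\le t$. By (3), on $E_m$ some neighbor $k$ has $\sigma_k\in[t,t+m-1]$. Then there is a source of depth $\sigma_k$, and hence a seed in $B_{t+m}\setminus B_t$. The latter event is conditionally independent of $\omega$. By Lemmas 4 and 7, its probability is at most
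$$\frac{\rho\beta_\theta}{\beta}(b_{t+m}-b_t)\le\frac{\beta_\theta}{\beta}\cdot\frac mt\,K\mu_t\le C_1\beta_\theta\,\varepsilon m .$$

Suppose now that $m>t$. Given $\omega$, obtain types $\xi'$ from $\xi$ by redrawing the types in $Z\cup O$ independently, conditioned on not being seeds. Then $\xi'$ is distributed as $\xi$ conditioned on there being no seed in $B_t\setminus\{e\}$, an event of probability at least $1/2$. Let $W$ be the set of agents observed by members of $O\cup\{e\}$, so that $|W|\le2d^2n$. The probability that some member of $W$ adopts before $t+m$ under $\xi'$ is at most
$$2|W|\,F_\theta(t+m-1)\le16d^2C_0\,n\beta_\theta\,\varepsilon m .$$
So it suffices to show that if no member of $W$ does so, then $E_m$ does not occur under $\xi$.

Let $Y$ be the set of agents who can be reached from a silent neighbor by a path of non-seeds under $\xi$. By the definition of silence, $Y$ contains no source in $B_{t-1}$. As $O\subset B_{t-1}$, each member of $Y\cap O$ has a bad signal and observes exactly one seed. We show by induction on time that, before period $t+m$, the members of $Y$ act alike under $\xi$ and $\xi'$.

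- A member of $Y\setminus O$ has the same type under both. She observes only members of $Y$ and seeds outside $B_t$, so she sees the same history.
- A member of $Y\cap O$ observes only members of $W$. Under $\xi'$ she sees no adoption. Under $\xi$ she sees her one seed and no other adoption, because her other neighbors lie in $Y\cap W$. By Lemma 6 she adopts in neither case.

The silent neighbors lie in $Y\cap W$, so they do not adopt before $t+m$. This proves (5).

*Step 3: waiting does not pay.* Consider a pure continuation plan that does not adopt in period $t$. Let $\tau$ be its adoption time, and let $t+\ell$, with $1\le\ell\le\infty$, be the value of $\tau$ if no further adoption is seen. Let $z=1-\delta^{\tau-t}$. Adopting at once is strictly better if her odds exceed $\mathbb E_L[z\mid\omega]/\mathbb E_H[z\mid\omega]$.

Let $M=\lfloor\alpha/(n\beta\varepsilon)\rfloor$. By (5), $\mathbb P_H[E_M\mid\omega]\le1/2$. Outside $E_M$ we have $\tau-t\ge\min\{\ell,M+1\}$. Hence
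$$\mathbb E_H[z\mid\omega]\ge\tfrac14\min\Big\{\varepsilon\ell,\frac{\alpha}{n\beta}\Big\}.$$
If $\ell\le T$, this is at least $\varepsilon\ell/(4n)$, while $\mathbb E_L[z\mid\omega]\le(1+C_1n)\varepsilon\ell$ by (5). If $\ell>T$, it is at least $\alpha/(4n\beta)$, while $\mathbb E_L[z\mid\omega]\le1$. In both cases the ratio is at most $16C_1n^2\beta$. Since $\max\{n,2\}-1\ge n/2$, for large $\beta$ this is smaller than (4), simultaneously for all $n\ge1$. ∎

### C.3 There are many seeds

*Proof of Theorem 3.* Let $T'=\lceil1/\varepsilon\rceil\le4\beta T/\alpha$.

Suppose first that $\mu_{T'}>1/(4d)$. By Lemmas 4, 7 and 8,
$$q\ge\frac{\mu_T}{8\beta^2}\ge\frac{K^{-\lceil\log_2(4\beta/\alpha)\rceil}}{32\,d\,\beta^2}.$$

Suppose instead that $\mu_{T'}\le1/(4d)$. Let $t_0\ge1$ be the first period in which, with positive probability, an agent adopts without having seen any adoption. By Lemma 6, $t_0>2T\ge\alpha/(\beta\varepsilon)$.

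Every adoption before $t_0$ can be traced back to a seed, so $F_\theta(t)\le\mu_t$ for $t<t_0$. On the other hand, Lemma 5(2) and Markov's inequality give $F_H(T')\ge1/2$. Hence $t_0\le T'$. It follows that in either state, with probability at least $3/4$, no neighbor of $e$ adopts before $t_0$.

On that event an agent with a bad signal has odds below one. So it is an agent with a good signal who adopts in period $t_0$, and Lemma 5(1) applied to her plan gives
$$\tfrac34\beta(1-\delta^{t_0})\le(1-\delta^{t_0})+dq .$$
Since $1-\delta^{t_0}\ge\alpha/(2\beta)$, we obtain $q\ge\alpha/(4d)$.

In every case $q$ is bounded below by a positive constant that depends only on $G$ and $\beta$. ∎

## Appendix D. Proof of Theorem 4

Let $d$ be the degree of $X^{(3)}$. Fix an agent $e$, let $B_n$ be the ball of radius $n$ around her, and let $b_n=|B_n|$. Her *twins* are the other two agents at her vertex. Seeds and sources are defined as above.

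Fix $\beta$ large in terms of $d$. For a large integer $T$, define $\rho$ by
$$\rho\,b_{T+1}=\tfrac32\log\beta .$$
All $o(1)$ terms refer to $T\to\infty$. In particular $\rho=o(1)$.

Call a strategy *admissible* if it is invariant under automorphisms and obeys the following rules.

- **(R0)** In period $0$, adopt with probability $2\rho$ given a good signal, and do not adopt given a bad one.
- **(R1)** In period $1$, adopt if and only if you are a source.
- **(R2)** In period $t\in[2,T]$, adopt if and only if a neighbor adopted in period $t-1$.
- **(R3)** In period $T+1$, adopt if you observe two agents with the same closed neighborhood, one of whom adopted in period $T$ while the other has not adopted.

All other histories after period $T$ are *free*.

Until the last paragraph of this appendix, probabilities refer to the passive run of $e$ against an admissible strategy. In this run $e$ never sees a history as in (R3): by (R2), if one of two such agents adopts in period $T$, the other has adopted by then. So (R3) costs her nothing.

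### D.1 What an agent observes

Let $\nu\ge1$ be the first period after period $0$ in which a neighbor of $e$ adopts. The law of $\min\{\nu,T+1\}$ is determined by (R0)–(R2).

**Lemma 9.** *As $T\to\infty$:*

1. *$\nu\to\infty$ in probability.*
2. *$\mathbb P_L[\nu\le T]\le\frac{3\log\beta}{2\beta}$, and $\mathbb P_H[\nu>T]\le\beta^{-5/4}$ for large $T$.*
3. *Condition on a given neighbor being the only seed that $e$ observes. Up to $o(1)$ in total variation, with probability $\mathbb P_\theta[\mathrm{bad}]^{d-1}$ the variable $\min\{\nu,T+1\}$ is drawn from its law without this conditioning, and otherwise $\nu\le2$.*

*Proof.* If $\nu\le t\le T$, then there is a seed in $B_{t+1}$. This gives (1) and the first bound in (2).

The expected number of seeds in $B_{T+1}$ is bounded. So with probability $1-o(1)$ these seeds lie outside $B_3$ and are at distance more than $2$ from each other. On this event every vertex in the ball has a non-seed, so waves are not blocked. Hence $\nu$ equals the distance from $e$ to the nearest source, if either is at most $T$.

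Each of these seeds is observed by three agents at a vertex closer to $e$, and these triples are disjoint. In state $H$ the triples contain a source independently, each with probability $7/8-o(1)$. Hence
$$\mathbb P_H[\nu>T]\le\exp\big(-\tfrac78\cdot\tfrac32\log\beta\big)+o(1)=\beta^{-21/16}+o(1).$$

In (3), the same description applies to the remaining seeds. The $d-1$ other observers of the given seed lie in $B_2$. If one of them has a good signal, then $\nu\le2$. Otherwise that seed creates no source and has no effect on $\min\{\nu,T+1\}$. ∎

Say that $e$ has *news* if she is a source, or has seen an adoption in a period after $0$.

**Lemma 10.** *For large $T$, an agent who has news in a period $t\le T+1$ has odds greater than one.*

*Proof.* Her history is determined by the set of seeds in $B_{T+1}\setminus\{e\}$ and the signals of their observers in this set. Condition on these, and let $n\ge1$ be the number of seeds. News implies that at least two good signals are revealed, counting her own. Since $(1-\rho)^{b_{T+1}}\ge\frac12\beta^{-3/2}$, the computation leading to (4) shows that her odds are at least $\frac14\beta^{\max\{n,2\}-3/2}\,2^{-dn}$. For large $\beta$ this exceeds one for all $n\ge1$. ∎

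### D.2 The discount factor and the continuation

Let $J(\delta)=\mathbb E_H[1-\delta^{\min\{\nu,T\}+1}]$, which decreases continuously from $1$ to $0$. Define $\delta_-<\delta_+$ by $\beta J(\delta_-)=1.2$ and $\beta J(\delta_+)=0.8$. By Lemma 9(1), $\delta_-\to1$. We only consider $\delta\in[\delta_-,\delta_+]$, so $\varepsilon=o(1)$.

The *patient plan* waits in period $0$, obeys (R1) and (R2), and continues optimally from period $T+1$ on. Let $y$ be this plan for an agent with a good signal. Her gain from adopting in period $0$ instead is proportional to
$$\Phi=\beta\mathbb E_H[1-y]-\mathbb E_L[1-y].$$

She observes a seed with probability $o(1)$. Otherwise $y\le\delta^{\min\{\nu,T\}+1}$, and so $\Phi\ge\beta J-1-o(1)$. Let $y^0$ be the plan that adopts in period $\nu+1$ if $\nu\le T$, and never adopts otherwise. When no seed is observed $y$ is at least as good as $y^0$, and so
$$\Phi\le\beta J+\beta\,\mathbb P_H[\nu>T]-\mathbb P_L[\nu>T]+o(1).$$
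By Lemma 9(2), for large $\beta$ and then large $T$, we have $|\Phi-(\beta J-1)|<0.1$ against every admissible strategy. Thus $\Phi>0$ at $\delta_-$, and $\Phi<0$ at $\delta_+$.

Now repeat the proof of Proposition 1 on the set of pairs $(f,\delta)$, where $f$ is admissible and $\delta\in[\delta_-,\delta_+]$. Map $f$ to the admissible strategies that act optimally at every free history; there is an invariant one, because $A$ and $W$ are invariant. Map $\delta$ to the point of $[\delta_-,\delta_+]$ closest to $\delta+\Phi$. A fixed point exists. The signs of $\Phi$ exclude the endpoints, so $\Phi=0$ there. Fix such a pair $(f,\delta)$.

### D.3 Incentives through period $T$

*Proof of Theorem 4.* We check that (R0)–(R2) are optimal for $e$.

**(a) She has a bad signal and has seen no adoption.** This history has probability at least $1-\frac{3\log\beta}{2\beta}$ in state $L$. So her odds are below one, and waiting is optimal.

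**(b) She saw at most one seed, and it is period $t=\nu+1\le T$.** Some twin of hers is not a seed. This twin either adopted in period $t-1$, or observes a neighbor of $e$ who did, and then adopts in period $t$.

If $e$ waits, all her neighbors adopt by period $t+1$. This follows from (R2), or from (R3) if the twin adopts in period $T$. So she learns nothing beyond what she knows in period $t+1$. By Lemma 10 she would then adopt in every case, and it is better to adopt in period $t$.

**(c) She saw at least two seeds, and it is period $1$.** If both her twins are seeds, then all her neighbors are seeds or sources. Otherwise some twin is a source. Either way all her neighbors adopt by period $2$, and adopting is optimal as in (b).

Three situations remain: she saw exactly one seed and has a good signal, she saw exactly one seed and has a bad signal, or it is period $0$ and she has a good signal. We use the same reduction in each.

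Suppose that it is optimal to adopt upon seeing the next adoption, if this happens by period $T$. Her only other choice before period $T+1$ is then a deadline $m$ at which to adopt if she sees none. Let $v(m)$ be the value of deadline $m\le T+1$. Let $R$ be her current odds, and let $Q_m$ be the event that she has seen no further adoption when deciding in period $m$. With probabilities conditioned on her current history,
$$v(m)-v(m+1)=\varepsilon\delta^m\big(R\,\mathbb P_H[Q_m]-\mathbb P_L[Q_m]\big).$$
The term in parentheses is nonincreasing in $m$, by Lemma 10 applied on $Q_m\setminus Q_{m+1}$. So $v$ first falls and then rises, and is maximized at an endpoint. Deadline $T+1$ is no better than the patient plan. It therefore suffices to compare immediate adoption with the patient plan.

**(d) She has a good signal and saw one seed.** The reduction applies by (b). Her odds are $\beta^2-o(1)$. By Lemma 9(3), her gain from adopting in period $1$ is at least
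$$\beta^2\,2^{1-d}J-1-o(1)\ge0.8\cdot2^{1-d}\beta-1-o(1)>0 .$$

**(e) She has a bad signal and saw one seed.** The reduction applies by (b). Her odds are at most $2\beta/3$, and the patient plan is at least as good as $y^0$. By Lemma 9, her gain from $y^0$ over adopting in period $1$ is at least
$$\Big(1-\frac d{2\beta}-\frac{3\log\beta}{2\beta}\Big)-\frac23\big(1.2+\beta^{-1/4}\big)-o(1)>0 .$$

**(f) She has a good signal in period $0$.** The reduction applies by (b), (c) and (d). Since $\Phi=0$, both immediate adoption and the patient plan are optimal, so she is willing to mix.

Hence $f$ is a symmetric equilibrium for a discount factor $\delta\ge\delta_-$, and $\delta_-\to1$ as $T\to\infty$.

Finally, consider actual play in state $L$. Agent $e$ adopts if $B_T$ contains exactly one seed, and either this seed is $e$ or the agent preceding it on a fixed shortest path from $e$ has a good signal. As in Lemma 7, and using $b_{T+1}\le(d+1)b_T$,
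$$\mathbb P_L[\tau_e<\infty]\ge\frac{\rho b_T}{4\beta^2}(1-\rho)^{b_T}\ge\frac{3\log\beta}{16(d+1)\beta^{7/2}} .$$
This bound does not depend on $T$, which completes the proof. ∎
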